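# Prudent Rationalizability without Infinitesimals in Games with Observed Actions and Bounded Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Vito (2025) defines prudent rationalizability in finite games by a reduction procedure on non-standard beliefs, and states that it coincides with iterated admissibility. We study multistage games with observed actions and bounded payoffs, finite or infinite. His procedure selects, at each step, the same strategies as one based on *real-valued*, finitely additive conditional probabilities and *ordinary strong belief*, provided that players condition on all nonempty events and obey a sure-thing principle. Both procedures are characterized by a dominance test that adds up deviations at finitely many histories. In finite games, the test yields iterated admissibility in a modified strategic form. It agrees with iterated admissibility in the original strategic form up to realization equivalence but, contrary to the earlier statement, not strategy by strategy. All finite steps are nonempty if payoffs are continuous and action sets are finite, or compact metrizable at final moves. Lastly, the procedure characterizes sure-thing rationality and common strong belief thereof in every complete, compact and continuous type structure, and such structures exist.

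## 1 Introduction

Prudent rationalizability (Heifetz et al. 2021) combines forward induction with caution. In each round, a surviving strategy must be optimal against conditional beliefs whose supports are exactly the surviving strategies of the co-players that are compatible with the evidence. These supports shrink, so the beliefs allowed in one round need not be allowed in the previous one. Heifetz et al. asked whether the concept can instead be defined by successively discarding beliefs, as strong rationalizability can.

De Vito (2025) answers this question for finite games with two new ingredients: hyperreal probabilities and an operator called *c-strong belief*. His Theorem 1 states that the resulting procedure coincides, step by step, with iterated admissibility. His Theorem 2 deduces that it coincides with the procedure of Heifetz et al.

Our aim is to obtain the characterization without these two ingredients and without finiteness. We let each player hold real-valued beliefs conditional on every nonempty set of the co-players' strategy profiles. We call a strategy a *sure-thing best reply* if no deviation is both harmless outside some event and profitable in expectation given that event. The best rationalization principle (Battigalli 1996) is then expressed by the strong belief operator of Battigalli and Siniscalchi (2002).

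We prove four results for games with observed actions and bounded payoffs.

1. The real-valued procedure coincides with De Vito's, and taking standard parts maps his beliefs onto ours. Both procedures coincide with the iterated deletion of *jointly dominated* strategies (Theorem 1). Action sets and the horizon may be infinite, in which case probabilities are only required to be finitely additive.
2. In finite games, this deletion is iterated admissibility in an explicit auxiliary game (Theorem 2). The result corrects De Vito's Theorem 1, which is false as stated (Example 2). His equality holds up to realization equivalence, and it holds literally for all payoffs exactly when no player moves twice along a path. His Theorem 2 is true, and we give a proof that avoids the faulty step.
3. Every finite step is nonempty in a class of compact, continuous games that allows an infinite horizon (Theorem 3). In this class, the procedure of Heifetz et al. can be empty after two steps.
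4. The procedure gives the behavioral implications of sure-thing rationality and common strong belief thereof in every complete, compact and continuous type structure (Theorem 4). This supplies an epistemic foundation, which De Vito lists as work in progress, without hierarchies of non-standard beliefs.

Games with unawareness are not treated.

For finite games, the closest results besides De Vito's are those of Stahl (1995), who characterizes iterated admissibility by lexicographic beliefs, and Schipper (2026), who characterizes prudent rationalizability by conditional weak dominance when optimality is required only where a strategy allows play to go. For a single decision problem, Duanmu et al. (2021) relate admissibility to optimality under a hyperreal prior. Our Lemma 1 is a separation argument of that kind.

Several of our tools are known. Conditioning on all events goes back at least to Dubins (1975) and, in games, Myerson (1986). The representation of such beliefs by non-standard probabilities is due to Krauss (1968); see also Halpern (2010). The cone used in Lemma 2 is familiar from the theory of conditional previsions (Williams 2007). Comparing strategies conditional on an event outside which they agree is the idea behind normal-form information sets (Mailath et al. 1993, Shimoji and Watson 1998). Links between strong belief and lexicographic belief operators are studied by Asheim and Søvik (2005) and in the supplement to Brandenburger et al. (2008).

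As for foundations, Brandenburger et al. (2008) show that, in nontrivial games, their condition for iterated admissibility cannot hold in a complete and continuous lexicographic type structure. Keisler and Lee (2023) restore it by dropping continuity. Catonini and De Vito (2024) use cautious belief and terminal lexicographic structures. Barelli and Galanis (2013) work with compact structures and standard probabilities, using tie-breaking sets and a new belief operator. These results concern finite static games.

*Organization.* Sections 2 and 3 set out notation, games and beliefs. Section 4 defines the belief operators and best replies, and Section 5 the procedures. Section 6 states the results, which are proved in the Appendix.

## 2 Preliminaries

For a nonempty set $X$, let $B(X)$ be the space of bounded real functions on $X$. A function $f$ is **semipositive on** $E\subseteq X$ if $f\ge0$ on $E$ and $f(x)>0$ for some $x\in E$.

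Fix a set $\Lambda$ that includes $B(X)$ for each of the sets $X=S_{-i}$ introduced below. Let $J$ be the set of finite subsets of $\Lambda$. Choose an ultrafilter on $J$ that contains $\{F\in J:f\in F\}$ for every $f\in\Lambda$, and let ${}^*\mathbb R$ be the corresponding ultrapower of $\mathbb R$. We write $\mathrm{st}$ for the standard part. In finite games, every hyperreal field yields the same sets of strategies (see the proof of Theorem 2).

An **expectation** on $X$ is a real-linear map $\nu:B(X)\to{}^*\mathbb R$ such that $\nu(1)=1$ and $\nu(f)\ge0$ for $f\ge0$. We abbreviate $\nu(1_E)$ to $\nu(E)$ and $\nu(\{x\})$ to $\nu(x)$. Real-valued expectations correspond to finitely additive probabilities on all subsets of $X$. If $X$ is finite, expectations correspond to non-standard probabilities.

## 3 Framework

### 3.1 Games with Observed Actions

A **game** $G$ has a finite set $I$ of players and a tree $H$ of non-terminal histories. These are finite sequences of action profiles, and the root is $\varnothing$. At $h\in H$, the players choose simultaneously from nonempty sets $A_i(h)$, and everyone observes the chosen profile in $A(h):=\times_iA_i(h)$. Player $i$ is **active** at $h$ if $|A_i(h)|\ge2$. Terminal histories may be finite or infinite, and each player has a **bounded** payoff function $u_i$ on them. The game is **static** if $H=\{\varnothing\}$, and **finite** if $H$ and all action sets are finite.

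Let $S_i:=\times_{h\in H}A_i(h)$ be the set of $i$'s strategies, with products $S$ and $S_{-i}$ as usual. Let $U_i:S\to\mathbb R$ be the induced payoff. The sets $S_i(h)$ and $S_{-i}(h)$ consist of the strategies and profiles that allow $h$.

The strategy $s_i^h\in S_i(h)$ chooses the actions leading to $h$ at the strict predecessors of $h$, and agrees with $s_i$ elsewhere. Two strategies of $i$ are **realization equivalent** if they induce the same terminal history against every $s_{-i}$.

### 3.2 Conditional Beliefs

**Definition 1.** Let $\mathcal C$ be a collection of nonempty subsets of $S_{-i}$. Consider an array $\mu=(\mu(\cdot|C))_{C\in\mathcal C}$ of expectations on $S_{-i}$ such that
$$\mu(C|C)=1,\qquad \mu(f1_{C'}|C)=\mu(f|C')\,\mu(C'|C)\tag{3.1}$$
for all $C'\subseteq C$ in $\mathcal C$ and all $f\in B(S_{-i})$.

(i) If $\mathcal C=\{S_{-i}(h):h\in H\}$, then $\mu$ is a **conditional non-standard probability system (CNPS)**. A real-valued CNPS is a **CPS**.

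(ii) If $\mu$ is real-valued and $\mathcal C$ contains every nonempty subset of $S_{-i}$, then $\mu$ is a **full CPS**.

A **cautious prior** is an expectation $\nu$ with $\nu(x)>0$ for all $x\in S_{-i}$. Its **shadow** is the full CPS
$$\mathrm{sh}(\nu)(f|C):=\mathrm{st}\left(\frac{\nu(f1_C)}{\nu(C)}\right).$$
The ratio is bounded by $\sup|f|$, so its standard part exists. Condition (3.1) holds because $\mathrm{st}$ preserves products of finite numbers.

## 4 Strong Belief and Best Replies

**Definition 2.** Fix $E\subseteq S_{-i}$.

(i) A CNPS $\mu$ **c-strongly believes** $E$ (De Vito 2025) if
$$\mu(x|S_{-i}(h))>k\,\mu(S_{-i}\setminus E\,|\,S_{-i}(h))$$
for all $h\in H$, $x\in E\cap S_{-i}(h)$ and $k\in\mathbb N$.

(ii) A full CPS $\mu$ **strongly believes** $E$ if $\mu(E|C)=1$ whenever $C\cap E\ne\emptyset$.

Both conditions are vacuous for $E=\emptyset$.

A CNPS c-strongly believes $S_{-i}$ exactly when it is obtained by conditioning a cautious prior $\nu$. We identify such a CNPS with $\nu$. It c-strongly believes $E$ if and only if
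$$\nu(x)>k\,\nu(S_{-i}\setminus E)\quad\text{for all }x\in E,\ k\in\mathbb N.\tag{4.1}$$
Indeed, (4.1) is the requirement at $\varnothing$, and conditioning preserves it.

We next describe deviations from a strategy $s_i$. For $h\in H$ and $r_i\in S_i(h)$, the **gain** from switching to $r_i$ at $h$ is
$$g_{h,r_i}:=1_{S_{-i}(h)}\cdot\big(U_i(r_i,\cdot)-U_i(s_i^h,\cdot)\big)\in B(S_{-i}).$$
Let $D_i(s_i)$ be the convex cone of finite nonnegative combinations of these gains. Up to scale, an element of $D_i(s_i)$ is the gain from a lottery that selects a history and a revision to be made there. In a static game, it is the gain from a finitely supported mixed strategy.

As in De Vito (2025), $s_i$ is a **sequential best reply** to a CNPS $\mu$, written $s_i\in\rho_i(\mu)$, if $\mu(g_{h,r_i}|S_{-i}(h))\le0$ for all $h$ and $r_i\in S_i(h)$. This includes the histories that $s_i$ precludes. For a cautious prior $\nu$,
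$$s_i\in\rho_i(\nu)\iff \nu(g)\le0\text{ for all }g\in D_i(s_i).\tag{4.2}$$

**Definition 3.** Strategy $s_i$ is a **sure-thing best reply** to a full CPS $\mu$, written $s_i\in\tau_i(\mu)$, if, for every $g\in D_i(s_i)$ and nonempty $C\subseteq S_{-i}$,
$$g\ge0\text{ on }S_{-i}\setminus C\quad\Longrightarrow\quad\mu(g|C)\le0.\tag{4.3}$$

Taking $g=g_{h,r_i}$ and $C=S_{-i}(h)$ gives ordinary sequential optimality. No full-support condition is imposed. Caution comes from the ability to condition on any event.

One might instead use the successive measures of a full CPS to break ties lexicographically. That rule discards too much (cf. Dekel et al. 2016 on lexicographic beliefs with disjoint supports).

**Example 1.** In a static game, Bob has strategies $x,y,z$. He gets $1$ from $x$ or $y$, and $0$ from $z$. Ann's strategies have payoff vectors $s=(0,0,0)$, $r=(1,-1,1)$ and $r'=(-1,1,-3)$. Strategy $s$ is iteratively admissible, since it is optimal against $(\frac15,\frac35,\frac15)$ and against $(\frac12,\frac12,0)$.

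A full CPS that strongly believes $\{x,y\}$ and makes $s$ optimal ex ante must start with $(\frac12,\frac12,0)$. Its next measure is concentrated on $z$, where $r$ beats $s$. Lexicographic tie-breaking therefore rejects $s$, whereas (4.3) accepts it.

## 5 Solution Procedures

We index steps by ordinals, since elimination in an infinite game need not stop after finitely many rounds. Each procedure starts from all strategies: $S_i^0=P_i^0=Q_i^0:=S_i$. Symbols such as $S^\alpha$ and $S^\alpha_{-i}$ denote products over players. Below, $\alpha>0$.

**Definition 4 (non-standard procedure).** Let $\mathcal N_i^\alpha$ be the set of CNPSs that c-strongly believe $S_{-i}^\gamma$ for all $\gamma<\alpha$. Put $S_i^\alpha:=\bigcup_{\nu\in\mathcal N_i^\alpha}\rho_i(\nu)$.

For finite games and finite $\alpha$, this is Definition 3 of De Vito (2025).

**Definition 5 (real-valued procedure).** Let $\mathcal M_i^\alpha$ be the set of full CPSs that strongly believe $P_{-i}^\gamma$ for all $\gamma<\alpha$. Put $P_i^\alpha:=\bigcup_{\mu\in\mathcal M_i^\alpha}\tau_i(\mu)$.

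The sets $\mathcal M_i^\alpha$ decrease, so this is a reduction procedure on beliefs. Given any event, the player is certain that the co-players have passed every earlier step compatible with that event.

**Definition 6 (joint dominance).** Strategy $s_i$ is **jointly dominated on** $E\subseteq S_{-i}$ if some $g\in D_i(s_i)$ is semipositive on $E$. Let $Q_i^\alpha$ be the set of strategies that are not jointly dominated on any $Q_{-i}^\gamma$ with $\gamma<\alpha$.

## 6 Results

**Theorem 1.** *Let $G$ be a game with observed actions and bounded payoffs. For every player $i$ and ordinal $\alpha>0$:*

*(i) $S_i^\alpha=P_i^\alpha=Q_i^\alpha$.*

*(ii) The shadow maps $\mathcal N_i^\alpha$ onto $\mathcal M_i^\alpha$, and, for every $\mu\in\mathcal M_i^\alpha$,*
$$\tau_i(\mu)=\bigcup\{\rho_i(\nu):\nu\in\mathcal N_i^\alpha,\ \mathrm{sh}(\nu)=\mu\}.$$

By definition, $Q^\omega=\bigcap_nQ^n$. Hence $S^\omega$ is De Vito's set $S^\infty:=\bigcap_nS^n$. Even in an infinite game, a strategy that survives every finite step is justified by a single belief that meets all the restrictions.

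We now turn to finite games. Let $\hat S^n(G)$ denote **iterated admissibility**. Thus $\hat S^0=S$, and $\hat S_i^{n+1}$ consists of the strategies in $\hat S_i^n$ that no mixture over $\hat S_i^n$ weakly dominates on $\hat S_{-i}^n$. Theorem 1 of De Vito (2025) states that $S^n=\hat S^n(G)$.

**Example 2.** Ann chooses Out, which pays her $3$, or In. After In, she chooses $a$ or $b$ while Bob chooses $x$ or $y$. Her payoffs against $(x,y)$ are $(8,0)$ from $a$ and $(6,2)$ from $b$. Bob's payoff is constant.

Strategy Out.$a$ is optimal ex ante when $x$ has probability $1/8$, so it is iteratively admissible. Action $a$ is also admissible in the subgame. However, switching to In.$b$ gains $(3,-1)$ at the root and $(-2,2)$ after In. These gains sum to $(1,1)$, so Out.$a$ is not in $S^1_{\rm Ann}$.

The stated equality therefore fails, and testing admissibility separately at each history does not repair it. The original proof infers optimality at all histories from ex ante optimality, which is valid only at histories that the strategy allows. Results for reduced strategies, including De Vito's closing remark, are unaffected.

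For the correct statement, choose weights $w_h>0$ for $h\in H$. Let $G^w$ be the static game with strategy sets $S_i$ and payoffs
$$V_i(s_i,s_{-i}):=\sum_{h\in H}w_h\,1_{S_{-i}(h)}(s_{-i})\,U_i(s_i^h,s_{-i}).$$

Let $\bar S^n$ be the procedure of Heifetz et al., as formulated in Definition 6 of De Vito (2025). Here $\bar S^0=S$. A strategy $s_i\in\bar S_i^n$ belongs to $\bar S_i^{n+1}$ if $s_i\in\rho_i(\mu)$ for some CPS $\mu$ such that $\mu(\cdot|S_{-i}(h))$ has support $\bar S_{-i}^n\cap S_{-i}(h)$ whenever this set is nonempty.

**Theorem 2.** *Let $G$ be finite.*

*(i) For all $n\in\mathbb N$ and all positive weights, $S^n=\hat S^n(G^w)=\bar S^n$.*

*(ii) For all $n\in\mathbb N$, we have $S_i^n\subseteq\hat S_i^n(G)$, and every strategy in $\hat S_i^n(G)$ is realization equivalent to one in $S_i^n$.*

*(iii) Fix the tree of $G$. The equality $S^n=\hat S^n(G)$ holds for all payoffs and all $n$ if and only if no player is active at two histories on the same path.*

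Infinite games raise the question of existence. Following the terminology of Battigalli and Tebaldi (2019), call $G$ **simple** if:

- every $A_i(h)$ is compact metrizable;
- $A(h)$ is finite whenever $h$ has a non-terminal successor;
- every $U_i$ is continuous in the product topology on $S$.

Examples are compact continuous static games and discounted repetitions of a finite game.

**Theorem 3.** *If $G$ is simple, then $S^n\ne\emptyset$ for all $n\in\mathbb N$.*

The next two examples show that Theorem 3 extends neither to $\bar S^n$ nor to step $\omega$.

**Example 3.** Ann chooses $p\in[0,1]$ while Bob chooses $x$ or $y$, and $x$ is strictly dominant. Ann gets $-(1-p)^2$ against $x$ and $-p^2$ against $y$. (This decision problem also appears as Example 1 of arXiv:2612.33597, where it is credited to Cheng and Börgers.)

Ann's best reply to a real belief is the probability of $x$. Hence $\bar S^1_{\rm Ann}=(0,1)$. The second step requires $p=1$, so $\bar S^2_{\rm Ann}=\emptyset$. In contrast, Definition 6 gives $S^n=\{(1,x)\}$ for all $n\ge2$.

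**Example 4.** Two sellers with zero cost choose prices from $\{0\}\cup\{p_k:k\ge0\}$, where $p_k=(2/3)^k$. The cheaper one sells a unit, and ties are split. This game is simple. Price $0$ is deleted at step 1. If $p_k$ is the highest surviving price, then $p_{k+1}$ weakly dominates it, because $p_{k+1}>p_k/2$. Hence $S^\omega=\emptyset$.

Our last result concerns interactive beliefs. Give $S_{-i}$ the discrete topology. For nonempty compact Hausdorff spaces $(T_j)_{j\in I}$, put $Y_i:=S_{-i}\times T_{-i}$, and let $C_b(Y_i)$ be the space of bounded continuous real functions on $Y_i$.

Let $\Phi_i$ be the set of arrays $(\mu(\cdot|C))_{\emptyset\ne C\subseteq S_{-i}}$ of positive real linear functionals on $C_b(Y_i)$ that satisfy $\mu(1|C)=1$ and (3.1), with $C$ read as $C\times T_{-i}$. Give $\Phi_i$ the topology of pointwise convergence. It is a closed subset of a product of compact intervals, hence compact Hausdorff.

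Restricting $\mu\in\Phi_i$ to $B(S_{-i})$ gives a full CPS, its **first-order belief**. We say that $\mu$ **strongly believes** $Y'\subseteq Y_i$ if $\mu(f|C)=0$ whenever $f\in C_b(Y_i)$ vanishes on $Y'$ and $C\times T_{-i}$ meets $Y'$. If $G$ is finite, the functionals are Radon probability measures, and for closed $Y'$ this is the usual condition $\mu(Y'|C)=1$.

**Definition 7.** A **compact continuous type structure** consists of such spaces $T_i$ and continuous maps $b_i:T_i\to\Phi_i$. It is **complete** if every $b_i$ is onto.

Let $R_i^0:=S_i\times T_i$. For $\alpha>0$, let $R_i^\alpha$ be the set of pairs $(s_i,t_i)$ such that $s_i$ is a sure-thing best reply to the first-order belief of $b_i(t_i)$, and $b_i(t_i)$ strongly believes $R_{-i}^\gamma$ for all $\gamma<\alpha$.

Thus $R^1$ is sure-thing rationality, and $R^\omega=\bigcap_nR^n$ is sure-thing rationality and common strong belief thereof.

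**Theorem 4.** *Every game with observed actions and bounded payoffs has a complete, compact and continuous type structure. In each such structure, $\mathrm{proj}_{S_i}R_i^\alpha=S_i^\alpha$ for all $i$ and all ordinals $\alpha$.*

In particular, for a finite static game, $R^\omega$ is nonempty and projects onto the set of iteratively admissible profiles.

## Appendix: Proofs of Theorems 1–4

In Lemmas 1–3, fix a player $i$ and write $X:=S_{-i}$. Let $D\subseteq B(X)$ be a convex cone containing $0$.

**Lemma 1.** *Let $K\subseteq B(X)$ be convex and disjoint from $D$. Suppose that $K$ contains every function that is semipositive on $X$. Then some cautious prior is strictly positive on $K$ and nonpositive on $D$.*

**Proof.** Fix $F\in J$. The convex hull of $(F\cap K)\cup\{1\}$ is a polytope contained in $K$. The cone generated by $F\cap D$ is closed and contained in $D$. These disjoint sets lie in a finite-dimensional space, so some real linear functional $\lambda_F$ is strictly positive on the polytope and nonpositive on the cone. Extend $\lambda_F$ linearly to $B(X)$, and scale it so that $\lambda_F(1)=1$.

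Let $\nu(f)\in{}^*\mathbb R$ be the class of $(\lambda_F(f))_{F\in J}$. Then $\nu$ is real-linear and $\nu(1)=1$. Since $\{F:f\in F\}$ belongs to the ultrafilter, $\nu(f)>0$ for $f\in K$ and $\nu(f)\le0$ for $f\in D$. In particular, $\nu$ is strictly positive on all nonzero nonnegative functions, so it is a cautious prior. ∎

**Lemma 2.** *(a) A cautious prior $\nu$ c-strongly believes $E$ if and only if $\mathrm{sh}(\nu)$ strongly believes $E$.*

*(b) A full CPS $\mu$ satisfies (4.3) for all $g\in D$ and all nonempty $C$ if and only if $\mu=\mathrm{sh}(\nu)$ for some cautious prior $\nu$ that is nonpositive on $D$.*

**Proof.** (a) Suppose that (4.1) holds and $x\in C\cap E$. Then
$$\frac{\nu(C\setminus E)}{\nu(C)}\le\frac{\nu(X\setminus E)}{\nu(x)},$$
which is infinitesimal. So $\mathrm{sh}(\nu)(E|C)=1$.

Conversely, fix $x\in E$ and take $C=\{x\}\cup(X\setminus E)$. Strong belief gives $\mathrm{st}(\nu(x)/\nu(C))=1$, which implies (4.1).

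(b) Suppose that $\nu$ exists. If $g\in D$ is nonnegative outside $C$, then $\nu(g1_C)\le\nu(g)\le0$. Hence $\mu(g|C)\le0$.

For the converse, let $K$ be the set of $f\in B(X)$ for which there is a nonempty $C$ with $f\ge0$ outside $C$ and $\mu(f|C)>0$. By hypothesis, $K\cap D=\emptyset$. Taking $C$ to be a singleton shows that $K$ contains every function that is semipositive on $X$.

The set $K$ is closed under positive scaling. To see that it is closed under addition, let $f_1,f_2\in K$ have witnesses $C_1,C_2$, and put $C=C_1\cup C_2$. Then $f_1+f_2\ge0$ outside $C$. Since $f_k\ge f_k1_{C_k}$, (3.1) gives
$$\mu(f_1+f_2|C)\ge\sum_{k=1}^2\mu(f_k|C_k)\,\mu(C_k|C)>0.$$
The last inequality holds because $\mu(C_1|C)+\mu(C_2|C)\ge1$. Thus $K$ is convex.

Take $\nu$ from Lemma 1. Fix $f$, a nonempty $C$ and a real $\delta>0$, and put $c=\mu(f|C)$. Both functions $(\delta\pm(f-c))1_C$ belong to $K$. Therefore $|\nu(f1_C)/\nu(C)-c|<\delta$. As $\delta$ is arbitrary, $\mathrm{sh}(\nu)=\mu$. ∎

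**Lemma 3.** *Let $\mathcal E$ be a collection of subsets of $X$ that is totally ordered by inclusion and contains $X$. The following are equivalent:*

*(a) Some cautious prior c-strongly believes every $E\in\mathcal E$ and is nonpositive on $D$.*

*(b) No $g\in D$ is semipositive on any $E\in\mathcal E$.*

**Proof.** Suppose that $\nu$ c-strongly believes $E$, that $g\ge0$ on $E$, and that $g(x)>0$ for some $x\in E$. By (4.1),
$$\nu(g)\ge g(x)\nu(x)-\sup|g|\cdot\nu(X\setminus E)>0.$$
So (a) implies (b).

Assume (b). Let $K$ be the set of functions that are semipositive on some member of $\mathcal E$. If $f$ is semipositive on $E$ and $f'$ is semipositive on $E'\subseteq E$, then $f+f'$ is semipositive on $E'$. Hence $K$ is convex, and Lemma 1 provides a cautious prior $\nu$. For $x\in E\in\mathcal E$ and $k\in\mathbb N$, the function $1_{\{x\}}-k1_{X\setminus E}$ belongs to $K$. This gives (4.1). ∎

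**Proof of Theorem 1.** We argue by induction on $\alpha$. Suppose that $S_j^\gamma=P_j^\gamma=Q_j^\gamma$ for all $j$ and all $\gamma<\alpha$.

The sets $Q_{-i}^\gamma$ form a chain that contains $S_{-i}$. By (4.2) and Lemma 3 with $D=D_i(s_i)$, we obtain $S_i^\alpha=Q_i^\alpha$.

By Lemma 2(a), a cautious prior belongs to $\mathcal N_i^\alpha$ exactly when its shadow belongs to $\mathcal M_i^\alpha$. Lemma 2(b) with $D=\{0\}$ shows that every full CPS is a shadow. With $D=D_i(s_i)$, it gives the formula in (ii). Taking the union over $\mu\in\mathcal M_i^\alpha$ yields $P_i^\alpha=S_i^\alpha$. ∎

The next two lemmas are standard. We prove them in the forms we need.

**Lemma 4.** *In a finite game, $s_i\in\hat S_i^n$ if and only if no mixture over $S_i$ weakly dominates $s_i$ on any $\hat S_{-i}^m$ with $m<n$.*

**Proof.** The "if" part follows from the definition. For the converse, suppose that $s_i\in\hat S_i^m$ and that a mixture $\sigma$ weakly dominates $s_i$ on $\hat S_{-i}^m$. Consider the compact set of mixtures that pay at least as much as $\sigma$ everywhere on $\hat S_{-i}^m$. In this set, choose $\sigma'$ to maximize lexicographically the sums of payoffs over $\hat S_{-i}^m,\dots,\hat S_{-i}^0$, in that order.

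Suppose that $\sigma'$ gives positive weight to a strategy in $\hat S_i^k\setminus\hat S_i^{k+1}$ with $k<m$. Replace that strategy by a mixture that weakly dominates it on $\hat S_{-i}^k$. This lowers no payoff on $\hat S_{-i}^k$ and raises the sum over that set, contradicting the choice of $\sigma'$. So $\sigma'$ is a mixture over $\hat S_i^m$, and $s_i\notin\hat S_i^{m+1}$. ∎

Given a real-linear map $\Psi$ from $B(S_{-i})$ to a totally ordered vector space, put
$$W_h(r_i):=\Psi\big(1_{S_{-i}(h)}U_i(r_i^h,\cdot)\big),\qquad r_i\in S_i.$$
This value depends only on the choices of $r_i$ at $h$ and its successors. For a finite terminal history $z$, let $W_z$ be the constant $u_i(z)\Psi(1_{S_{-i}(z)})$.

**Lemma 5.** *Suppose that $A(h)$ is finite whenever $h$ has a non-terminal successor, and that every $W_h$ attains its maximum. Then, for each $k$, some strategy maximizes $W_h$ simultaneously for all $h\in H$ of length at most $k$.*

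**Proof.** If $A(h)$ is finite, partitioning $S_{-i}(h)$ by the co-players' actions at $h$ gives
$$W_h(r_i)=\sum_{a_{-i}\in A_{-i}(h)}W_{(h,(r_i(h),a_{-i}))}(r_i).\tag{A.1}$$

We show by induction on $k$ that, for every $h\in H$, some strategy maximizes $W_{h'}$ for $h'=h$ and for all successors $h'$ at most $k$ stages later. The case $k=0$ is assumed. It also settles every $h$ without non-terminal successors.

For any other $h$, apply the inductive hypothesis to each non-terminal immediate successor. Their subtrees are disjoint, so the resulting strategies can be pasted together. Then choose at $h$ an action that maximizes the right-hand side of (A.1). ∎

**Proof of Theorem 2.**

*Part (i), first equality.* Fix a cautious prior $\nu$ and take $\Psi=\nu$. The set $\rho_i(\nu)$ consists of the simultaneous maximizers of all $W_h$, and it is nonempty by Lemma 5. Since the weights are positive, it is exactly the set of maximizers of
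$$\sum_hw_hW_h(r_i)=\nu(V_i(r_i,\cdot)).$$
Condition (4.1) does not depend on the tree. Hence Definition 4 produces the same sets in $G$ and in $G^w$. In the static game $G^w$, Theorem 1 and Lemma 4 identify these sets with $\hat S^n(G^w)$. In particular, they are nonempty.

*Part (i), second equality.* Suppose that $\bar S^m=Q^m$ for all $m\le n$.

Let $s_i\in\bar S_i^{n+1}$ and $m\le n$. Then $s_i\in\rho_i(\mu)$ for a CPS $\mu$ whose initial measure $\lambda$ has support $Q_{-i}^m$. By (3.1),
$$\lambda(g_{h,r_i})=\mu(g_{h,r_i}|S_{-i}(h))\,\lambda(S_{-i}(h))\le0.$$
Thus $\lambda$ is nonpositive on $D_i(s_i)$, and no element of this cone is semipositive on $Q_{-i}^m$. So $s_i\in Q_i^{n+1}$.

Conversely, let $s_i\in Q_i^{n+1}$, so that $s_i\in\bar S_i^n$. Fix $m\le n$. The restrictions of the elements of $D_i(s_i)$ to $Q_{-i}^m$ form a finitely generated cone that misses the unit simplex. Separating the two gives a real probability $\lambda_m$ with support $Q_{-i}^m$ that is nonpositive on $D_i(s_i)$.

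For $C=S_{-i}(h)$, let $m(C)$ be the largest $m\le n$ such that $Q_{-i}^m$ meets $C$. Let $\mu(\cdot|C)$ be $\lambda_{m(C)}$ conditioned on $C$. For $C'\subseteq C$, the chain rule is immediate if $m(C')=m(C)$, and otherwise both of its sides vanish. So $\mu$ is a CPS, and it has the required supports. Each $g_{h,r_i}$ vanishes outside $S_{-i}(h)$, so its conditional expectation is nonpositive. Hence $s_i\in\bar S_i^{n+1}$.

These measures also show that the choice of hyperreal field is irrelevant in finite games. As in De Vito's Lemma 1, normalize $\sum_{m\le n}\epsilon^{n-m}\lambda_m$, where $\epsilon>0$ is any infinitesimal. The result is nonpositive on $D_i(s_i)$ and satisfies (4.1) for each $Q_{-i}^m$ with $m\le n$. The implication from (a) to (b) in Lemma 3 holds in any hyperreal field.

*Part (ii).* Suppose that the claim holds for all $m\le n$. For every mixture $\sigma$, the function $U_i(\sigma,\cdot)-U_i(s_i,\cdot)$ then takes the same set of values on $S_{-i}^m$ as on $\hat S_{-i}^m(G)$. These functions belong to $D_i(s_i)$. So Theorem 1 and Lemma 4 give $S_i^{n+1}\subseteq\hat S_i^{n+1}(G)$.

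Now let $s_i\in\hat S_i^{n+1}(G)$. By Lemma 4, none of these functions is semipositive on any $S_{-i}^m$ with $m\le n$. Apply Lemma 3 to the cone they generate. It provides $\nu\in\mathcal N_i^{n+1}$ against which $s_i$ is optimal ex ante.

Take $\Psi=\nu$, and use Lemma 5 to choose $s_i^*\in\rho_i(\nu)$. Let $s_i'$ agree with $s_i$ at the histories that $s_i$ allows, and with $s_i^*$ elsewhere. Then $s_i'$ is realization equivalent to $s_i$. We check that it maximizes every $W_h$.

- If $s_i$ precludes $h$, it precludes all successors of $h$. Hence $W_h(s_i')=W_h(s_i^*)$.
- If $s_i$ allows $h$, then $W_h(s_i')=W_h(s_i)$. For any $r_i$, follow $r_i$ from $h$ onward and $s_i$ elsewhere. This changes the ex ante payoff by $W_h(r_i)-W_h(s_i)$, which is therefore nonpositive.

Thus $s_i'\in\rho_i(\nu)\subseteq S_i^{n+1}$.

*Part (iii).* Suppose that no player is active twice on a path. Then every strategy of $i$ allows every history at which $i$ is active. Realization equivalent strategies are therefore equal, and (ii) gives the equality.

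Suppose instead that $i$ is active at $h$ and at a strict successor $h'$. Fix $a\in A_i(h')$. Let $u_i=-1$ on the paths where $i$ chooses $a$ at $h'$, and $u_i=0$ on all others. Choose $s_i$ that precludes $h'$ by its action at $h$ and has $s_i(h')=a$. This strategy always earns $0$, so it is admissible. Changing its action at $h'$ has gain $1_{S_{-i}(h')}$. Hence $s_i\notin S_i^1$. ∎

**Proof of Theorem 3.** In a simple game, $H$ is countable, so the strategy spaces are compact metrizable. Each $S_{-i}(h)$ with $h\in H$ is clopen, because action sets at the strict predecessors of $h$ are finite. Every element of $D_i(s_i)$ is therefore continuous.

Suppose that $Q^m\neq\emptyset$ for all $m<n$. For each such $m$, choose a countable dense subset of $Q_{-i}^m$. Let $\lambda_m$ be a countably additive real probability concentrated on that subset, with positive mass at each of its points. Take $\Psi=(\lambda_{n-1},\dots,\lambda_0)$, with values in $\mathbb R^n$ ordered lexicographically.

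Each coordinate of $W_h$ is a uniformly convergent sum of continuous functions. Maximizing the coordinates in turn shows that the set of maximizers of $W_h$ is nonempty and compact. By Lemma 5, these sets have the finite intersection property. So some $s_i$ maximizes every $W_h$. It follows that $\Psi(g)\le0$ for all $g\in D_i(s_i)$.

Suppose that such a $g$ is semipositive on $Q_{-i}^m$ for some $m<n$. Then $\lambda_k(g)\ge0$ for $m\le k<n$. By continuity and density, $\lambda_m(g)>0$. Hence $\Psi(g)>0$, a contradiction. Thus $s_i\in Q_i^n=S_i^n$. ∎

**Proof of Theorem 4.**

*Existence.* Let $\eta\ge|S|$ be an infinite cardinal and put $\kappa=2^{2^\eta}$. Let each $T_j$ be the Stone–Čech compactification of the discrete space $\kappa$. Then $T_{-i}$ is compact, has a base of clopen sets, and has a dense subset $\Theta$ with $|\Theta|\le\kappa$.

A full CPS exists: take the shadow of the prior given by Lemma 3 with $D=\{0\}$ and $\mathcal E=\{X\}$. Combining it with a fixed point of $T_{-i}$ shows that $\Phi_i\ne\emptyset$.

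Call $\mu\in\Phi_i$ *small* if there is $\Theta'\subseteq\Theta$ with $|\Theta'|\le\eta$ such that all values $\mu(f|C)$ depend on $f$ only through its restriction to $S_{-i}\times\Theta'$. There are at most $\kappa^\eta=\kappa$ choices of $\Theta'$. For each, there are at most $2^\eta$ pairs consisting of a restriction and an event $C$. So there are at most $\kappa\cdot|\mathbb R|^{2^\eta}=\kappa$ small arrays.

The small arrays are dense. To see this, fix $\mu\in\Phi_i$, functions $f_1,\dots,f_k\in C_b(Y_i)$ and $\delta>0$. For each $x\in S_{-i}$, partition $T_{-i}$ into finitely many nonempty clopen cells on which every $f_l(x,\cdot)$ varies by at most $\delta$. Choose a point of $\Theta$ in each cell. Define $q:Y_i\to Y_i$ by keeping $x$ and replacing $t_{-i}$ with the chosen point of its cell.

The map $q$ is continuous and preserves the first coordinate. Hence $\mu'(f|C):=\mu(f\circ q|C)$ defines an element of $\Phi_i$. It is small, and $|\mu'(f_l|C)-\mu(f_l|C)|\le\delta$ for all $l$ and $C$.

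Choose a map from $\kappa$ onto the small arrays. It extends to a continuous map $b_i:T_i\to\Phi_i$. The image is compact and dense, so $b_i$ is onto.

*Characterization.* We adapt the argument of Battigalli and Siniscalchi (2002). Fix any complete, compact and continuous structure, and write
$$R_j^\gamma(s_j):=\{t_j:(s_j,t_j)\in R_j^\gamma\}.$$
This section is defined by conditions of the form $b_j(t_j)(f|C)\le0$ or $b_j(t_j)(f|C)=0$, for pairs $(f,C)$ that do not depend on $t_j$. It is therefore compact. The sections decrease in $\gamma$.

By Theorem 1, it suffices to prove that $\mathrm{proj}_{S_i}R_i^\alpha=P_i^\alpha$. This is clear for $\alpha=0$. Assume it for all players and all $\gamma<\alpha$.

Let $(s_i,t_i)\in R_i^\alpha$. For $\gamma<\alpha$, the indicator of $(S_{-i}\setminus P_{-i}^\gamma)\times T_{-i}$ is continuous and vanishes on $R_{-i}^\gamma$. Moreover, $C$ meets $P_{-i}^\gamma$ exactly when $C\times T_{-i}$ meets $R_{-i}^\gamma$. So the first-order belief of $b_i(t_i)$ strongly believes $P_{-i}^\gamma$. Hence $s_i\in P_i^\alpha$.

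Conversely, let $s_i\in\tau_i(\mu)$ with $\mu\in\mathcal M_i^\alpha$. For each $j\ne i$ and $s_j\in S_j$, choose
$$\theta_j(s_j)\in\bigcap\{R_j^\gamma(s_j):\gamma<\alpha,\ s_j\in P_j^\gamma\}.$$
This is possible because these sets are nonempty, compact and nested. Put $\theta=(\theta_j)_{j\ne i}$ and define
$$\hat\mu(f|C):=\mu\big(f(\cdot,\theta(\cdot))\,\big|\,C\big).$$
Then $\hat\mu\in\Phi_i$, and its first-order belief is $\mu$.

If $f$ vanishes on $R_{-i}^\gamma$ with $\gamma<\alpha$, the bounded function $f(\cdot,\theta(\cdot))$ vanishes on $P_{-i}^\gamma$. Thus $\hat\mu(f|C)=0$ whenever $C$ meets $P_{-i}^\gamma$, so $\hat\mu$ strongly believes $R_{-i}^\gamma$. By completeness, $\hat\mu=b_i(t_i)$ for some $t_i$. Hence $(s_i,t_i)\in R_i^\alpha$. ∎
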